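# Non-negative Matrix Factorization under Heavy Noise of Constant Size

Claude

*Autonomous unpublished manuscript*

## 1. Heavy noise need not shrink with the rank

In the heavy noise model of Bhattacharyya, Goyal, Kannan and Pani (2016), one observes a $d\times n$ matrix $A=BC+N$, where $B$ and $C$ are non-negative with inner dimension $k$. The columns $A_j$ are called records. The only promise on the noise is

$$\Big\|\sum_{j\in T}N_j\Big\|_1\le \delta|T|\qquad\text{for all }T\subseteq[n]\text{ with }|T|\ge m. \tag{1}$$

Their algorithm TSVDNMF recovers $B$ when there are dominant features, dominant basis vectors and nearly pure records. Its guarantee requires $\delta=O(k^{-10})$, even for perfectly balanced data.

We remove the dependence on $k$. Suppose each basis vector has $m$ nearly pure records and is dominant in at most $\kappa m$ records. With constant dominance margins, our deterministic polynomial time algorithm tolerates $\delta=\Omega(1/\sqrt\kappa)$ and recovers *every* column of $B$. For bounded $\kappa$, the two guarantees compare as follows. Here $\gamma$ is the smallest weight of a single dominant feature, which can be of order $k/d$.

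| | TSVDNMF | Theorem 1 |
|---|---|---|
| Noise level $\delta$ | $O(\min\{k^{-10},\gamma^2\})$ | a constant |
| Impurity $\eta$ of nearly pure records | $O(\min\{k^{-5},\gamma\})$ | a constant |
| Smallest sets constrained by (1) | $O(n/k^5)$ | $\Theta(n/k)$ |

Our $\ell_1$ error is $O(\delta+\eta)$ per column. Section 3 shows that its dependence on $\delta$ is optimal, even with unlimited computation.

**Earlier guarantees.** Algorithms for separable NMF, starting with Arora et al. (2012), need each column of $N$ to be small. Li et al. (2016) allow large noise, given a stochastic model for $C$ and a warm start.

The closest successors of TSVDNMF are the latent polytope algorithms (Bhattacharyya & Kannan, 2020a; Bakshi et al., 2021; Bhattacharyya et al., 2023). They need no dominance, but require $\|N\|_{\rm op}/\sqrt m$ to be smaller than the Euclidean size of the polytope by a power of $k$. Condition (1) does not give this. Adding $\delta e_1$ to every record satisfies (1) and makes $\|N\|_{\rm op}/\sqrt m\ge\delta$, while the basis vectors may have Euclidean length $\sqrt{k/d}$.

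In $\ell_1$, Bhattacharyya & Kannan (2020b) obtain near-optimal sample bounds by working with exponentially many subset averages. The efficient list-decoding algorithm of Steinhardt et al. (2018), applied to the nearly pure records of one basis vector, loses a factor $n/m\ge k$. We know of no earlier polynomial time guarantee under (1) with $\delta$ independent of $k$.

**Ideas used.** Our main step computes a Euclidean seminorm in which no small ball contains many records. By Grothendieck's theorem, most nearly pure records of each basis vector still lie in one ball. Working inside balls replaces the ratio $n/m$ by $\kappa$.

Several ingredients come from earlier work. Grothendieck's inequality was used for community detection by Guédon & Vershynin (2016), and for robust distribution learning by Jain & Orlitsky (2020). Steinhardt et al. (2018) use the same semidefinite relaxation of $\ell_1$ and pass to large subsets with bounded second moments. Spreading constraints come from graph partitioning (Even et al., 2000). Our denoising step combines determinant maximization in the manner of Lewis (1978) with a filter like that of Diakonikolas et al. (2021). The final steps adapt the robust loners of Arora et al. (2012) and the subset smoothing of Bhattacharyya & Kannan (2020a).

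**Gaussian and Multinomial noise.** A standard union bound shows what (1) asks of random noise.

**Lemma 1.** *Let the $N_j$ be independent, with $\mathbb E\,e^{\theta x\cdot N_j}\le e^{\theta^2\tau^2/2}$ for all real $\theta$ and all $x\in\{\pm1\}^d$. With probability at least $1-e^{-d}$, (1) holds with $\delta=\tau\sqrt{4d/m+2\ln(en/m)}$.*

*Proof.* For fixed $x$ and $|T|=m$, the event $x\cdot\sum_{j\in T}N_j>\delta m$ has probability at most $e^{-\delta^2m/2\tau^2}=e^{-2d}(en/m)^{-m}$. There are at most $2^d(en/m)^m$ pairs $(x,T)$. An average over a larger set is an average of averages over its $m$-subsets. □

Independent $\mathcal N(0,s^2)$ entries have $\tau=s\sqrt d$. Documents of $r$ independently drawn words have $\tau=1/\sqrt r$, by Hoeffding's lemma.

**Heavy noise in Euclidean seminorms.** Define
$$\mathcal M=\{M\in\mathbb R^{d\times d}:M\succeq0,\ M_{ii}\le1\text{ for all }i\},\qquad \|z\|_M=\sqrt{z^TMz}.$$
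Each $M\in\mathcal M$ equals $U^TU$ for a matrix $U$ whose columns have Euclidean length at most 1. Hence $\|z\|_M\le\|z\|_1$. Also, $xx^T\in\mathcal M$ whenever $\|x\|_\infty\le1$.

We use Grothendieck's factorization theorem in the following form (Tropp, 2009, Theorem 5.3). *Every real matrix $X$ equals $D_1ZD_2$, where $D_1,D_2$ are non-negative and diagonal, $\operatorname{tr}D_1^2=\operatorname{tr}D_2^2=1$, and $\|Z\|_{\rm op}\le1.783\max_{\|s\|_\infty\le1}\|Xs\|_1$.*

**Lemma 2.** *Suppose (1) holds, $n\ge2m$ and $|T|=m$. There is $T'\subseteq T$ with $|T'|\ge3m/4$ such that, for every $M\in\mathcal M$,*
$$\sum_{j\in T}\|N_j\|_M\le6\delta m,\qquad \sum_{j\in T'}\|N_j\|_M^2\le144\delta^2m.$$

*Proof.* Take a set $R$ of $m$ indices outside $T$. For any partition $T=T_+\cup T_-$, (1) gives
$$\Big\|\sum_{T_+}N_j-\sum_{T_-}N_j\Big\|_1=\Big\|\sum_{T_+\cup R}N_j-\sum_{T_-\cup R}N_j\Big\|_1\le3\delta m.$$
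So the submatrix of $N$ with columns in $T$ factors as $D_1ZD_2$ with $\|Z\|_{\rm op}\le6\delta m$. Let $\pi_j=(D_2)_{jj}$ and $T'=\{j\in T:\pi_j^2\le4/m\}$. Since $\sum\pi_j^2=1$, we have $|T'|\ge3m/4$.

Given $M=U^TU$, let $z_j$ be the Euclidean length of column $j$ of $UD_1Z$. Then $\|N_j\|_M=\pi_jz_j$, and
$$\sum_jz_j^2\le\|UD_1\|_F^2\,\|Z\|_{\rm op}^2\le(6\delta m)^2.$$
The first bound follows by Cauchy–Schwarz, and the second from the definition of $T'$. □

## 2. SPREADNMF: A Convex Programming based Algorithm for NMF

### 2.1. Notation

Let $k\ge2$. As in Bhattacharyya et al. (2016), $\|B_l\|_1=1$ for $l\in[k]$ and $\|C_j\|_1\le1$ for $j\in[n]$. We impose no sign or size condition on the entries of $A$.

Put $B_0=0$, $K=\operatorname{conv}\{B_0,\dots,B_k\}$ and $P_j=BC_j\in K$. We write $\operatorname{dist}$ for $\ell_1$ distance, with $\operatorname{dist}(v,\emptyset)=\infty$.

The assumptions have parameters $a,g>0$, $\kappa\ge1$ and an integer $m\ge1$. Section 2.3 derives the first two assumptions from dominance.

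- **H1 (Separation).** For each $l\in[k]$, $\operatorname{dist}(B_l,\operatorname{conv}\{B_{l'}:0\le l'\le k,\ l'\ne l\})\ge a$.
- **H2 (Spread).** There is an unknown $M^*\in\mathcal M$ such that, for each $j$, at most $\kappa m$ indices $j'$ satisfy $\|P_j-P_{j'}\|_{M^*}<g$.
- **H3 (Nearly pure records).** For each $l\in[k]$, there is a set $G_l$ of $m$ indices $j$ with $C_{lj}\ge1-\eta$.
- **H4 (Heavy noise).** Inequality (1) holds.

We require
$$\delta\le\frac g{500},\qquad\eta\le\frac g{10},\qquad6\delta+\eta\le\frac a{3000\sqrt\kappa}. \tag{2}$$
H1 forces $a\le1$. Thus $\eta<1/2$, the sets $G_l$ are disjoint, and $n\ge km\ge2m$. Set
$$\sigma=\frac a{1500\sqrt\kappa}\ \ge\ 12\delta+2\eta,\qquad\lambda=\sigma^2m,\qquad\varepsilon=\frac a{30}=50\sigma\sqrt\kappa .$$
Let $\widehat K$ be the convex hull of $0$ and all averages of $m$ records. It has the short description
$$\widehat K=\{Ay:\ y\ge0,\ \|y\|_1\le1,\ y_j\le\|y\|_1/m\text{ for all }j\}.$$

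**Algorithm SPREADNMF.** Input: $A,m,a,g,\kappa$. Output: the basis vectors.

1. **Spread the records.** Find $M\in\mathcal M$ with
$$\Phi(M):=\max_j\sum_{j'=1}^n\Big(1-\frac{\|A_j-A_{j'}\|_M^2}{(0.4g)^2}\Big)_+\le3\kappa m.$$
For each $j$, let $Q_j=\{j':\|A_j-A_{j'}\|_M\le0.3g\}$.
2. **Collect candidates.** Run the Denoising Procedure on every $Q_j$. Let $V$ consist of $0$ and all returned vectors $v$ with $\operatorname{dist}(v,\widehat K)\le0.96\varepsilon$.
3. **Group the candidates.**
   - (a) For $u,v\in V$, write $u\to v$ if $\operatorname{dist}(u,\frac12v+\frac12\operatorname{conv}V)\le2\varepsilon$. Let $F_v=\{u\in V:u\not\to v\}$.
   - (b) Call $v$ *exposed* if $\operatorname{dist}(v,\operatorname{conv}F_v)\ge13\varepsilon$.
   - (c) Form a graph on the exposed points, joining $u$ and $v$ if $u\to v$ or $v\to u$.
4. **Find directions.** From each connected component not containing $0$, pick one $v$. Find $x\in[-1,1]^d$ with $x\cdot(v-u)\ge13\varepsilon$ for all $u\in F_v$.
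5. **Average.** For each such $x$, output the average of the $m$ records with the largest $x\cdot A_j$.

### 2.2. Denoising Procedure

The input is a set $Q\subseteq[n]$.

1. Set $y_j=1$ for all $j\in Q$.
2. Let $S=\sum_{j\in Q}y_jA_jA_j^T$. Find $M\in\mathcal M$ maximizing $f(M)=\ln\det(I+SM/\lambda)$ to within additive error $0.1$. Put
$$W=M(\lambda I+SM)^{-1},\qquad t_j=A_j^TWA_j.$$
3. If $\sum_{j\in Q}y_jt_j\le59\kappa$, return $\{SWA_j:j\in Q\}$.
4. Otherwise let $t^*=\max\{t_j:y_j>0\}$. Replace each $y_j$ by $y_j(1-t_j/t^*)$, rounded down to a multiple of $1/(100n)$, and go to step 2.

**Theorem 1.** *Assume **H1–H4** and (2). On rational input, SPREADNMF runs in deterministic polynomial time. Without being given $k$, it returns exactly $k$ vectors, which can be indexed so that*
$$\|\widehat B_l-B_l\|_1\le\frac{13(\delta+\eta)}a\qquad\text{for every }l\in[k].$$

We first apply the theorem to dominant factorizations. Its proof occupies Sections 2.4–2.6.

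### 2.3. Dominance gives Separation and Spread

The following are the two dominance assumptions of Bhattacharyya et al. (2016), without their requirement that each dominant feature have weight at least $\gamma$.

**Dominant features.** There are disjoint sets $S_1,\dots,S_k\subseteq[d]$ and $\rho<1$ such that $p_l:=\sum_{i\in S_l}B_{il}\ge p>0$, and $B_{il'}\le\rho B_{il}$ for $i\in S_l$ and $l'\ne l$.

**Dominant basis vectors.** There is a partition $T_1,\dots,T_k$ of $[n]$ such that $C_{lj}\ge\alpha>0$ and $C_{l'j}\le\beta$ for $j\in T_l$ and $l'\ne l$.

**Lemma 3.** *Under these assumptions, **H1** holds with $a=(1-\rho)p$. Moreover, with $\kappa_0=\max_l|T_l|/m$:*

*(i) If $\beta+\rho<\alpha$, then **H2** holds with $g=(\alpha-\beta-\rho)p$ and $\kappa=\kappa_0$.*

*(ii) For any $\beta$, **H2** holds with $g=\alpha p/2$ and $\kappa=2\kappa_0/(\alpha p)$.*

*Proof.* Let $(Uz)_l=\sum_{i\in S_l}z_i$. Since the $S_l$ are disjoint, $M^*=U^TU\in\mathcal M$. The functional $(Uz)_l$ is 1-Lipschitz in $\ell_1$. It equals $p_l$ at $B_l$ and is at most $\rho p_l$ at every other $B_{l'}$, including $B_0$. This gives H1.

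For (i), let $j\in T_l$ and $j'\notin T_l$. Then $(UP_j)_l\ge\alpha p_l$ and $(UP_{j'})_l\le(\beta+\rho)p_l$, so $\|P_j-P_{j'}\|_{M^*}\ge g$.

For (ii), fix $j$. If some $j'\in T_l$ has $\|P_j-P_{j'}\|_{M^*}<\alpha p/2$, then $(UP_j)_l>\alpha p/2$. The entries of $UP_j$ are non-negative and sum to at most 1, so this happens for at most $2/(\alpha p)$ values of $l$. □

In case (i) we have $g\le a$, so Theorem 1 takes the following form.

**Corollary 1.** *Assume both dominance conditions with $\beta+\rho<\alpha$, together with **H3** and **H4**. If*
$$6\delta+\eta\le\frac{(\alpha-\beta-\rho)\,p}{3000}\sqrt{\frac m{\max_l|T_l|}},$$
*then every column of $B$ is recovered in polynomial time with $\ell_1$ error at most $13(\delta+\eta)/((1-\rho)p)$.*

Case (ii) shows that constant noise can be tolerated even without a gap between $\alpha$ and $\beta$. For example, records may be equal mixtures of a bounded number of basis vectors.

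**Comparison with TSVDNMF.** In the notation of Bhattacharyya et al. (2016), their hypotheses give H3 and H4 with $m=\lceil\varepsilon_0n\rceil$, $\delta=\varepsilon_4^2$ and $\eta=\varepsilon_4$. They also give
$$\varepsilon_4\le\frac{\varepsilon_0w_0p_0}{16k^3},\qquad\varepsilon_0,w_0\le\frac1k,\qquad a=(1-\rho)p_0\ge0.4p_0.$$
H2 holds trivially with $g=1$ and $\kappa=n/m\le1/\varepsilon_0$. Then $(6\delta+\eta)\sqrt\kappa\le1.01p_0/(16k^{4.5})$, and (2) holds for all $k\ge4$. For these $k$, Theorem 1 therefore covers every instance of their theorem and reduces the error from $\varepsilon_0$ to $3\varepsilon_0/k^4$.

**Topic models.** Fix $\alpha,\beta,\rho,p,\kappa_0$, and let record $j$ be the empirical distribution of $r$ independent words drawn from a distribution $P_j$. Since $n\le\kappa_0km$, Lemma 1 gives
$$\delta^2\le\frac{4\kappa_0kd}{nr}+\frac{2\ln(e\kappa_0k)}r.$$
Let $\zeta\in(0,1)$, and let $\eta$ be at most a small constant times $\zeta$. Then every topic is learned to $\ell_1$ error $\zeta$ in polynomial time once $r\gtrsim\zeta^{-2}\log k$ and $nr\gtrsim kd/\zeta^2$.

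### 2.4. Identifying Neighbourhoods

From now on we assume H1–H4 and (2). For $j\in G_l$, the vector $P_j-(1-\eta)B_l$ has $\ell_1$ norm at most $\eta$. Hence
$$\|P_j-B_l\|_1\le2\eta,\qquad\|P_j-P_{j'}\|_1\le2\eta\qquad(j,j'\in G_l). \tag{3}$$

**Lemma 4.** *We have $\Phi(M^*)\le2\kappa m$. For any $M$ accepted in step 1 of SPREADNMF, every $Q_j$ has at most $7\kappa m$ elements.*

*Proof.* Let $E=\{j:\|N_j\|_{M^*}\ge g/10\}$. If $|E|\ge m$, then Lemma 2 applied to an $m$-subset of $E$ gives $g/10\le6\delta$, contrary to (2). So $|E|<m$.

Fix $j$ and consider the indices that give non-zero terms in its sum in $\Phi(M^*)$. Any two such indices $j',j''\notin E$ satisfy
$$\|P_{j'}-P_{j''}\|_{M^*}<0.4g+0.4g+0.1g+0.1g=g.$$
By H2, at most $\kappa m$ of them lie outside $E$. Each term is at most 1, so $\Phi(M^*)\le\kappa m+m\le2\kappa m$.

For the accepted $M$, each member of $Q_j$ contributes at least $1-9/16=7/16$ to a sum that is at most $3\kappa m$. Thus $|Q_j|\le48\kappa m/7\le7\kappa m$. □

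The accepted $M$ need not resemble $M^*$. The next lemma uses only that $M\in\mathcal M$.

**Lemma 5 (No Seminorm Scatters the Pure Records).** *For each $l\in[k]$, some $Q_j$ contains a set $G$ with $m/2\le|G|\le m$ such that*
$$\sum_{j'\in G}\|A_{j'}-B_l\|_{M'}^2\le\lambda\qquad\text{for every }M'\in\mathcal M. \tag{4}$$

*Proof.* Apply Lemma 2 to $T=G_l$, and let $G=\{j\in T':\|N_j\|_M\le g/20\}$. By the first bound of that lemma, at most $120\delta m/g<m/4$ members of $G_l$ have $\|N_j\|_M>g/20$. So $|G|\ge m/2$.

For $j,j'\in G$, (3) gives $\|A_j-A_{j'}\|_M\le2\eta+g/10\le0.3g$. Hence $G\subseteq Q_j$ for any $j\in G$.

By the second bound of Lemma 2, (3) and Minkowski's inequality, the left side of (4) is at most $(12\delta+2\eta)^2m\le\lambda$. □

### 2.5. Identifying Candidates

Consider one round of the Denoising Procedure, and let $M=U^TU$ now denote the matrix chosen in that round. Let $H$ have columns $\sqrt{y_j}A_j$ for $j\in Q$, so that $S=HH^T$. Put $\Gamma=H^TMH$ and $L=SW$.

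We have $f(M)=\ln\det(I+\Gamma/\lambda)$, so $f$ is concave on $\mathcal M$. The identity $X(\lambda I+YX)^{-1}=(\lambda I+XY)^{-1}X$ gives
$$W=U^T(\lambda I+USU^T)^{-1}U,\qquad L=H(\lambda I+\Gamma)^{-1}H^TM,\qquad\sum_{j\in Q}y_jt_j=\operatorname{tr}\big[\Gamma(\lambda I+\Gamma)^{-1}\big]. \tag{5}$$
In particular $0\preceq W\preceq M/\lambda$, so the weights stay in $[0,1]$. Each update sets a positive weight to zero. The procedure therefore stops after at most $|Q|$ updates, for any $Q$.

In the next two lemmas, fix $l$ and take $Q=Q_j\supseteq G$ from Lemma 5. Write $y(G)=\sum_{j\in G}y_j$. When $y(G)>0$, let $\mu=\sum_{j\in G}y_jA_j/y(G)$. A weighted mean minimizes the weighted sum of squared distances, so (4) implies
$$\sum_{j\in G}y_j\|A_j-\mu\|_M^2\le\lambda. \tag{6}$$

**Lemma 6.** *Throughout the procedure, $y(G)\ge m/4$.*

*Proof.* We claim that $\sum_{j\in G}y_jt_j\le2$ in every round. This is clear if $y(G)=0$. Otherwise,
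$$\sum_{j\in G}y_jt_j=y(G)\,\mu^TW\mu+\sum_{j\in G}y_j(A_j-\mu)^TW(A_j-\mu).$$
By Cauchy–Schwarz, $y(G)\mu\mu^T\preceq S$. Hence $y(G)(U\mu)(U\mu)^T\preceq\lambda I+USU^T$, and by (5) the first term is at most 1. The second term is at most 1 by $W\preceq M/\lambda$ and (6). This proves the claim.

Before rounding, an update thus removes at most $2/t^*$ weight from $G$, and more than $59\kappa/t^*$ from $Q$. The total weight removed from $Q$ is at most $7\kappa m$, by Lemma 4. So these removals cost $G$ at most $14m/59$ in all.

Rounding costs $G$ at most $m/(100n)$ per update, hence at most $m/100$ in all. Finally, $\frac12-\frac{14}{59}-\frac1{100}>\frac14$. □

**Lemma 7.** *One of the returned vectors is within $\ell_1$ distance $46\sigma\sqrt\kappa=0.92\varepsilon$ of $B_l$.*

*Proof.* All quantities refer to the last round. For $x\in[-1,1]^d$, put $h=H^Tx$ and $\xi=(\lambda I+\Gamma)^{-1/2}h$. We first show that
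$$\|\xi\|_2\le11\sqrt\kappa. \tag{7}$$

Let $\theta=1/(59\kappa+1)$ and $M_\theta=(1-\theta)M+\theta xx^T\in\mathcal M$. Let $s_i\in[0,1)$ be the eigenvalues of $\Gamma(\lambda I+\Gamma)^{-1}$. By (5) and the stopping rule, $\sum_is_i\le59\kappa$. The rank-one determinant formula gives
$$
\begin{aligned}
e^{0.1}\ge e^{f(M_\theta)-f(M)}&=\frac{\det(\lambda I+(1-\theta)\Gamma)}{\det(\lambda I+\Gamma)}\Big(1+\theta h^T(\lambda I+(1-\theta)\Gamma)^{-1}h\Big)\\
&\ge\big(1+\theta\|\xi\|_2^2\big)\prod_i(1-\theta s_i).
\end{aligned}
$$
Since $1-\theta s\ge(1-\theta)^s$ for $s\in[0,1]$, the product is at least $(1-\theta)^{59\kappa}\ge1/e$. Hence $\|\xi\|_2^2\le(e^{1.1}-1)\cdot60\kappa\le121\kappa$, proving (7).

By (6) and Lemma 6, some $j\in G$ has $\|A_j-\mu\|_M^2\le\lambda/y(G)\le4\sigma^2$. We bound the three terms of
$$LA_j-B_l=L(A_j-\mu)-(I-L)\mu+(\mu-B_l)$$
by pairing each with an arbitrary $x\in[-1,1]^d$.

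*First term.* Let $J=(\lambda I+\Gamma)^{-1/2}H^TU^T$. Then $JJ^T=\Gamma(\lambda I+\Gamma)^{-1}\preceq I$. By (5) and (7),
$$|x\cdot L(A_j-\mu)|=|\xi^TJU(A_j-\mu)|\le11\sqrt\kappa\cdot2\sigma.$$

*Second term.* We have $\mu=Hu$, where $u_{j'}=\sqrt{y_{j'}}/y(G)$ on $G$ and $u_{j'}=0$ elsewhere. Thus $\|u\|_2^2=1/y(G)\le4/m$. By (5), $(I-L)H=\lambda H(\lambda I+\Gamma)^{-1}$, so
$$|x\cdot(I-L)\mu|=\lambda\,|\xi^T(\lambda I+\Gamma)^{-1/2}u|\le\sqrt\lambda\,\|\xi\|_2\|u\|_2\le22\sigma\sqrt\kappa.$$

*Third term.* Jensen's inequality and (4) with $M'=xx^T$ give $(x\cdot(\mu-B_l))^2\le\lambda/y(G)\le4\sigma^2$.

Adding the three bounds, $\|LA_j-B_l\|_1\le44\sigma\sqrt\kappa+2\sigma\le46\sigma\sqrt\kappa$. □

**Lemma 8.** *Every $v\in V$ has $\operatorname{dist}(v,K)\le\varepsilon$. For each $l=0,\dots,k$, there is $v_l\in V$ with $\|v_l-B_l\|_1\le\varepsilon$, where $v_0=0$.*

*Proof.* By (1) and convexity, every point of $\widehat K$ is within $\delta\le\sigma\le0.02\varepsilon$ of $K$. This proves the first assertion.

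For $l\in[k]$, (1) and (3) show that the average of the records in $G_l$ is within $\delta+2\eta\le0.02\varepsilon$ of $B_l$. So the vector from Lemma 7 is within $0.94\varepsilon$ of $\widehat K$, and it is kept in $V$. □

### 2.6. Recovering Basis Vectors

**Lemma 9.** *Step 4 of SPREADNMF produces exactly $k$ vectors. They can be indexed $x_1,\dots,x_k$ so that*
$$x_l\cdot B_l\ge x_l\cdot B_{l'}+a/3\qquad\text{for all }l'\in\{0,\dots,k\}\setminus\{l\}.$$

*Proof.* Every convex combination of $B_1,\dots,B_k$ has $\ell_1$ norm $1\ge a$, so the inequality in H1 also holds for $l=0$. By duality, for each $l=0,\dots,k$ there is an affine function $h_l$, 1-Lipschitz in $\ell_1$, with $h_l(B_l)=0$ and $h_l(B_{l'})\ge a=30\varepsilon$ for $l'\ne l$.

Using Lemma 8, fix for each $v\in V$ a probability vector $c(v)$ with $\|v-\sum_{l=0}^kc_l(v)B_l\|_1\le\varepsilon$. Then
$$h_l(v)\ge30\varepsilon(1-c_l(v))-\varepsilon,\qquad h_l(v_l)\le\varepsilon,\qquad\Big\|v-\sum_{l'}c_{l'}(v)v_{l'}\Big\|_1\le2\varepsilon. \tag{8}$$
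We record two consequences.

- **(A)** If $c_l(u)\ge1/2$, then $u\to v_l$. Indeed, $\sum_{l'}c_{l'}(u)v_{l'}$ then lies in $\frac12v_l+\frac12\operatorname{conv}V$.
- **(B)** If $u\to v$, then $h_l(v)\le2h_l(u)+5\varepsilon$ for all $l$. Indeed, $h_l\ge-\varepsilon$ on $\operatorname{conv}V$, so $h_l(u)\ge\frac12h_l(v)-\frac12\varepsilon-2\varepsilon$.

Say that $v\in V$ has *type* $l$ if $h_l(v)\le7\varepsilon$. In that case (8) gives $c_l(v)\ge22/30$, and therefore $h_{l'}(v)\ge21\varepsilon$ for all $l'\ne l$. So a point has at most one type, and $v_l$ has type $l$.

*No arrow joins different types.* Suppose $u$ has type $l$, $v$ has another type, and $u\to v$. Then (B) gives $21\varepsilon\le h_l(v)\le19\varepsilon$, which is impossible.

*Every exposed point has a type.* If $F_v$ contains all of $v_0,\dots,v_k$, then (8) gives $\operatorname{dist}(v,\operatorname{conv}F_v)\le2\varepsilon$. So if $v$ is exposed, then $v_l\to v$ for some $l$, and (B) gives $h_l(v)\le7\varepsilon$.

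*Every $v_l$ is exposed.* By (A), each $u\in F_{v_l}$ has $c_l(u)<1/2$, hence $h_l(u)\ge14\varepsilon$. On the other hand, $h_l(v_l)\le\varepsilon$.

By (A), each exposed point of type $l$ is joined to $v_l$. The components of the graph are thus exactly the $k+1$ classes of exposed points by type. The class of type $0$ is the one containing $0$.

Let $v$ be the point picked from the class of type $l\ge1$. Since $v$ is exposed, the vector $x=x_l$ of step 4 exists by linear programming duality. For $l'\ne l$ we have $v_{l'}\in F_v$, so $x\cdot B_{l'}\le x\cdot v-12\varepsilon$. Since $\operatorname{dist}(v,K)\le\varepsilon$, at least one of $B_0,\dots,B_k$ has value at least $x\cdot v-\varepsilon$. It must be $B_l$, and its margin is at least $11\varepsilon\ge a/3$. □

*Proof* (**of Theorem 1**). Fix $l\in[k]$ and let $x=x_l$. By (1), the output $\widehat B_l$ is within $\delta$ of a convex combination $\sum_{l'=0}^k\bar c_{l'}B_{l'}$. Lemma 9 gives
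$$x\cdot\widehat B_l\le x\cdot B_l-\tfrac a3(1-\bar c_l)+\delta.$$
The $m$ chosen records have average score at least that of the records in $G_l$. So (1) and (3) give
$$x\cdot\widehat B_l\ge x\cdot B_l-2\eta-\delta.$$
Hence $1-\bar c_l\le6(\delta+\eta)/a$, and
$$\|\widehat B_l-B_l\|_1\le2(1-\bar c_l)+\delta\le\frac{13(\delta+\eta)}a.$$

It remains to bound the running time. By Lemma 4, step 1 only needs to minimize the convex function $\Phi$ over $\mathcal M$ to additive error 1. Each of the at most $n(n+1)$ denoising rounds maximizes a concave function over $\mathcal M$ to additive error $0.1$.

In the space of symmetric matrices, $\mathcal M$ contains the Frobenius ball of radius $1/2$ about $I/2$, lies in the ball of radius $d$ about $0$, and has a polynomial time separation oracle. The objectives and their sub- or supergradients have polynomial-size bounds and can be evaluated to any precision in polynomial time. The ellipsoid method (Grötschel et al., 1988) therefore finds suitable rational matrices in polynomial time. The numbers $\lambda$ and $\varepsilon$ are rational, and rounding the weights keeps bit lengths from growing between rounds.

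Finally, $|V|\le n^2+1$, so the remaining steps consist of sorting and polynomially many linear programs. □

## 3. Limits to uniqueness under heavy noise

Conditions for an exact NMF to be unique go back to Donoho & Stodden (2003), and Bhattacharyya et al. (2016) prove an approximate version for dominant factorizations. Here we show how much ambiguity heavy noise must leave. The error of an output means its largest column-wise $\ell_1$ error under the best matching of columns.

**Theorem 2.** *Let $k\ge3$, $m\ge1$, $0<p\le1/2$ and $0<\delta\le p/2$. There is a matrix $A=BC+N=B'C'+N'$ such that both decompositions satisfy **H3**, **H4** and the dominance assumptions, with feature mass $p$ and*
$$\eta=\rho=0,\qquad\alpha=3/4,\qquad\beta=1/4,\qquad\kappa_0=2.$$
*Every output has error at least $\delta/(8p)$ for one of $B$ and $B'$.*

*Proof.* Let $e_1,\dots,e_k,f,f'$ be the standard basis of $\mathbb R^{k+2}$, and let $t=\delta/(2p)\le1/4$. Define
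$$B_1=pe_1+\tfrac{1-p}2(f+f'),\qquad B_2=pe_2+(1-p)f,\qquad B_l=pe_l+(1-p)f'\quad(l\ge3).$$
Let $B'$ agree with $B$, except that $B_1'=B_1+\frac{(1-p)t}2(f-f')$. Let $A$ consist of $m$ copies of each of $B_1',B_1,B_2,\dots,B_k$.

With $t'=t/(1+t)$, direct calculation gives
$$B_1'=(1-t)B_1+tB_2+pt(e_1-e_2),\qquad B_1=(1-t')B_1'+t'B_3+pt'(e_1-e_3).$$
The first identity expresses the copies of $B_1'$ in the basis $B$, and the second expresses the copies of $B_1$ in the basis $B'$. All other records are pure and noiseless. Every noise column has $\ell_1$ norm at most $2pt=\delta$. The dominance assumptions hold with $S_l=\{l\}$, with $T_1$ indexing the copies of $B_1$ and $B_1'$, and with $T_l$ indexing the copies of $B_l$ for $l\ge2$.

The column $B_1'$ is at distance at least $(1-p)t\ge\delta/(4p)$ from every column of $B$. By the triangle inequality, the errors of any output for $B$ and for $B'$ sum to at least $\delta/(4p)$. □

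These instances have $a=p$, $g=p/2$ and $\kappa=2$. With these parameters, Theorem 1 gives error $13\delta/a$ for all $\delta$ up to a constant multiple of $a$. No method can guarantee error below $\delta/(8a)$, and at $\delta=a/2$ none can guarantee error below $1/16$.

Thus, for bounded $\kappa$, $g=\Theta(a)$ and $\eta=O(\delta)$, both the error and the noise tolerance of Theorem 1 are optimal up to absolute constants. We have not proved that the factor $\sqrt\kappa$ in (2) is necessary. Also, although SPREADNMF runs in polynomial time, it is slower than an SVD based method.
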